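# What Do the Deleted Cells Know? Testable Implications of the Causal Dropout Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-wise deletion recovers the conditional independence (CI) relations of a gene regulatory network from data with dropouts by discarding every cell in which a conditioned gene reads zero. We ask whether the discarded cells hold any further evidence about the network. We answer this for the causal dropout model with finitely many recorded levels and unrestricted undetected expression. First, we find all equality constraints of the model, allowing hidden confounders and dropouts that depend on other genes. They are linear in the logarithms of the probabilities of nonzero readings, and every positive law that satisfies them is generated exactly by the model after sufficient random thinning. Second, under self-masking these constraints are precisely the test-wise deletion CIs. In particular, dropouts erase every Verma constraint. Third, the discarded cells can obey additional inequalities. For self-masking without hidden confounders, this happens if and only if the network contains one of two explicit configurations, an instrumental fork or a Bell fork. For every other such network, test-wise deletion exhausts the testable content of the model.

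## 1 Introduction

A gene regulatory network (GRN) is usually inferred from single-cell data in which many zeros are technical *dropouts*. Dai et al. (2024) describe these by a *causal dropout model*. They show that if each gene's dropout depends only on its own expression, then CI relations among genes can be tested on the cells in which all conditioned genes are nonzero. This builds on test-wise deletion for missing data (Strobl et al., 2018; Tu et al., 2019).

These results establish that deletion is sound, but there are reasons to doubt that it is complete. A gene that reads zero acts as a hidden variable. Hidden variables produce equality constraints that are not CIs, called Verma constraints (Verma & Pearl, 1990; Tian & Pearl, 2002; Evans, 2018), and they also produce inequalities (Pearl, 1995). Missing-data models can have Verma constraints too, and their known testability criteria are only sufficient (Mohan & Pearl, 2014; Nabi & Bhattacharya, 2023). The hidden-variable theory does not apply directly, because the set of hidden genes changes from cell to cell and depends on the expressions.

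This leads to our question: **if a network passes every test-wise deletion test, can the data still refute it?**

**Contributions.** **1)** We determine all equality constraints of the causal dropout model, including models with cross-gene dropout edges and hidden confounders (§3.1). This decides which pairs of graphs are generically distinguishable. **2)** We prove that under self-masking, test-wise deletion finds all of these constraints (§3.2). **3)** Under self-masking and causal sufficiency, we give a necessary and sufficient graphical condition for the absence of inequalities as well (§4). Proofs are in Appendix A, and Appendix B discusses earlier work and borrowed ideas.

## 2 Causal Model for Dropouts and Motivation of the Question

### 2.1 Warmup: The Causal Dropout Model

For genes $i\in[p]$, let $Z_i$ be the true expression and $D_i\in\{0,1\}$ the dropout indicator. We observe $X_i=(1-D_i)Z_i$. Let $\mathbf U$ be a set of unmeasured variables, such as omitted genes or sequencing depth. We write $\mathrm{pa}$ for parents and $\perp_d$ for d-separation. A node counts as its own ancestor unless we say *proper*.

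**Assumptions.** The first three hold throughout. The last two are used only where stated.

- **(S1)** $G$ is a DAG on $\mathbf Z\cup\mathbf D\cup\mathbf U$. Each variable is a function of its parents and its own independent noise.
- **(S2)** Each $D_i$ has $Z_i$ among its parents and has no children in $G$.
- **(S3)** Each $X_i$ takes values in $\{0,1,\dots,m\}$, with $m\ge2$. The ranges of $\mathbf Z$ and $\mathbf U$ are unrestricted.
- **(S4)** *Self-masking:* $\mathrm{pa}(D_i)=\{Z_i\}$.
- **(S5)** *Causal sufficiency:* $\mathbf U=\varnothing$.

Assumption (S3) allows a detection limit, as in the truncation mechanism $D_i=\mathbb 1(Z_i<1)$ of Dai et al. (2024, Example 2). Assumption (S4) corresponds to their (A3).

Call a law on $\{0,\dots,m\}^p$ *positive* if it gives positive mass to every point. Let $\mathcal M(G)$ be the set of positive laws of $\mathbf X$ that $G$ can generate. Under (S4), let $\mathcal T(G)$ be the set of positive laws that pass all test-wise deletion tests:

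$$Z_i\perp_d Z_j\mid \mathbf Z_S\quad\Longrightarrow\quad X_i\perp\!\!\!\perp X_j\mid \mathbf X_S=z_S\ \text{ for all } z_S\in[m]^S. \tag{1}$$

The soundness of deletion is the inclusion $\mathcal M(G)\subseteq\mathcal T(G)$.

### 2.2 Test-wise Deletion as a Linear System

A *pattern* is an assignment $z_S\in[m]^S$ of nonzero values to a set $S$ of genes. Define

$$f_P(z_S)=\log P(\mathbf X_S=z_S),\qquad f_P(\varnothing)=0 .$$

Inclusion–exclusion recovers $P$ from $f_P$. We identify the two, so the positive laws form an open subset of $\mathbb R^{(m+1)^p-1}$. The independence in (1) is equivalent to

$$f(z_{S\cup\{i,j\}})+f(z_S)=f(z_{S\cup\{i\}})+f(z_{S\cup\{j\}})\quad\text{for all } z_i,z_j\in[m], \tag{2}$$

because the cases $X_i=0$ and $X_j=0$ follow by subtraction.

The *thinning* $P^\varepsilon$ keeps each entry of $\mathbf X\sim P$ independently with probability $\varepsilon$ and sets the others to zero. Thus $f_{P^\varepsilon}(z_S)=f_P(z_S)+|S|\log\varepsilon$, and thinning does not affect (2).

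### 2.3 Motivation: Two Constraints That Deletion Does Not Test

**Example 1 (An equality).** Take $Z_1\to Z_2\to Z_3\to Z_4$ and $Z_2\leftarrow U\to Z_4$. Without dropouts, $\sum_{z_2}p(z_2\mid z_1)\,p(z_4\mid z_1,z_2,z_3)$ does not depend on $z_1$. This Verma constraint reveals that the edge $Z_1\to Z_4$ is absent, which no CI does. One may hope that some version of it survives dropouts.

**Example 2 (An inequality).** Take $Z_1\to Z_2\to Z_3$ and $Z_2\leftarrow Z_4\to Z_3$, with self-masking. Let $Y$ be the value that $X_3$ would take if $Z_2$ were set to 1. Bounding the two terms below by $P(Y=1\mid X_4=0)$ and $P(Y=2\mid X_4=0)$ gives

$$P(X_2{=}1,X_3{=}1\mid X_1{=}1,X_4{=}0)+P(X_2{=}1,X_3{=}2\mid X_1{=}2,X_4{=}0)\le1 .$$

This is Pearl's (1995) instrumental inequality, holding on exactly the cells that are deleted when gene 4 is conditioned on.

## 3 Equality Constraints in the Presence of Dropouts

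### 3.1 A Complete Description

A pattern $z_S$ *pins* the nodes $Z_i$ and $D_i$, for $i\in S$, to the values $z_i$ and $0$.

**Definition 1 (Blocks).** The *cut graph* of a pattern $z$ is obtained by restricting $G$ to the ancestors of the pinned nodes and deleting every edge that leaves a pinned node. A *block* of $z$ is a pair $\beta=(C,y)$. Here $C$ is a connected component of the cut graph, and $y$ records which nodes of $C\cup\mathrm{pa}(C)$ are pinned, and to which values. Write $\mathcal B(z)$ for the set of blocks of $z$. Let $L(G)$ be the linear space of all functions

$$f(z)=\sum_{\beta\in\mathcal B(z)}t_\beta ,$$

with one real parameter $t_\beta$ per block, shared by all patterns in which that block occurs.

For example, take the self-masked chain $Z_1\to Z_2\to Z_3$ and $S=\{1,3\}$. The components are $\{Z_1\}$, $\{Z_2,Z_3\}$, $\{D_1\}$ and $\{D_3\}$.

**Theorem 1 (All equality constraints).**

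1. $\mathcal M(G)\subseteq L(G)$.
2. A positive law $P$ lies in $L(G)$ if and only if $P^\varepsilon\in\mathcal M(G)$ for all sufficiently small $\varepsilon>0$. The threshold on $\varepsilon$ can be chosen uniformly on a neighborhood of $P$ in $L(G)$.
3. $\mathcal M(G)$ has nonempty interior in $L(G)$. Every polynomial in the probabilities that vanishes on $\mathcal M(G)$ vanishes on all positive laws in $L(G)$.

Part 2 is stronger than a dimension count. It says that any violation of an inequality can be removed by lowering the detection rate.

**Corollary 1 (The limit of identifiability).** If $L(G)\subseteq L(G')$, then $\mathcal M(G)\cap\mathcal M(G')$ contains a nonempty open subset of $L(G)$, and it contains $P^\varepsilon$ for every $P\in\mathcal M(G)$ and all small $\varepsilon$. Otherwise, the intersection lies in a proper subspace of $L(G)$, so almost every law of $G$ refutes $G'$.

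Without self-masking, this limit lies beyond what deletion-based tests achieve.

**Example 3.** Take three genes with no regulation, and add the dropout edges $Z_1\to D_2$, $Z_2\to D_3$ and $Z_3\to D_1$. Every pair of genes is joined by a dropout edge, so the graph implies no deletion-based independence. For these tests it looks like a complete GRN. However, the contribution of each block to $f(z)$ depends on at most two genes, so the third difference of $f$ vanishes. With $\mu_S=P(\mathbf X_S=z_S)$, this reads

$$\mu_{123}\,\mu_1\mu_2\mu_3=\mu_{12}\,\mu_{13}\,\mu_{23}.$$

A complete GRN generates all positive laws, and almost all of them violate this identity.

### 3.2 Completeness of Test-wise Deletion

**Theorem 2 (Deletion finds every equality).** Assume (S4), with arbitrary hidden confounders. A positive law lies in $L(G)$ if and only if it lies in $\mathcal T(G)$. Hence

$$P\in\mathcal T(G)\iff P^\varepsilon\in\mathcal M(G)\ \text{ for all sufficiently small }\varepsilon>0 .$$

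**Corollary 2 (Dropouts erase Verma constraints).** Let $G$ and $G'$ satisfy (S4).

1. Let $P_0$ be a law with support $[m]^p$ that obeys the d-separations of $G$ among $\mathbf Z$. Then $P_0^\varepsilon\in\mathcal M(G)$ for all small $\varepsilon$, even if $P_0$ violates Verma constraints or inequalities of $G$.
2. $L(G)=L(G')$ if and only if $G$ and $G'$ have the same d-separations among $\mathbf Z$. In that case they share a nonempty open set of laws in $L(G)$. For almost all of these laws, $\mathbf Z$ is faithful to the graph in both realizations.

So the hope in Example 1 fails: the graphs with and without $Z_1\to Z_4$ have the same equality constraints under dropouts. Part 1 also shows that zeros which look completely random in the data can conceal a violated Verma constraint.

## 4 On the Inequalities Carried by the Deleted Cells

We now assume (S4) and (S5), the main setting of Dai et al. (2024), and identify $G$ with the GRN on $[p]$. It remains to decide when Theorem 2 holds without any thinning.

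**Definition 2 (Forks).** A *fork* is a path $a\leftarrow\cdots\leftarrow t\to\cdots\to b$ with $t\notin\{a,b\}$. An *instrument at $a$* is a parent of $a$ that lies off the fork and is adjacent to no other node of the fork. A fork is

- *instrumental* if it has an instrument at $a$ and $a$ is an ancestor of $b$;
- *Bell* if it has instruments at both ends.

The smallest cases are Example 2 and $i\to a\leftarrow t\to b\leftarrow j$.

**Theorem 3 (When deletion loses nothing).** Assume (S4) and (S5). Then $\mathcal M(G)=\mathcal T(G)$ if and only if $G$ has no instrumental fork and no Bell fork.

The condition can be checked in polynomial time: choose the ends and the instruments, then search for a fork whose interior avoids the instruments and their neighbors. Networks without v-structures satisfy it, as do the diamond and the bi-fan. For such networks, a positive law that passes the deletion tests is exactly a law of the model, so no use of the deleted cells can refute the network.

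The harder direction is to construct a model for an arbitrary $P\in\mathcal T(G)$. In our construction, an undetected gene passes everything it knows to its children. Each gene then simulates the genes within its reach and samples its own value given theirs. The order of sampling depends on which genes read zero, which is itself an outcome of the sampling. Excluding the two forks makes this circular prescription consistent.

## 5 Conclusion and Discussions

Under self-masking, the deleted cells contribute no equality constraint. Without hidden confounders, they contribute inequalities exactly when the network has an instrumental or a Bell fork. With cross-gene dropouts, further equalities can appear, and $L(G)$ lists all of them.

These are population results, and they do not say that deletion is statistically efficient. They concern finitely many recorded levels and exclude direct edges between dropout indicators. They also use the freedom of the undetected expressions: confining $Z_i$ to $\{0,\dots,m\}$ gives a smaller model, which can have more constraints. Merely requiring positive detection probabilities for unbounded counts does not help. Our realizations use finitely many undetected values, which can be recoded as counts above $m$ and detected with arbitrarily small probability. A level-$\alpha$ test for that count model therefore also has level $\alpha$ on our realizations.

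# Appendix

## A Proofs of Main Results

We use the moralization criterion (Lauritzen et al., 1990): if $S$ separates $I$ from $J$ in the moral graph of an ancestral set containing all three, then $I\perp_d J\mid S$.

### A.1 Proof of Theorem 1 and Corollary 1

**Step 1: Factorization.** Fix a model and a pattern $z=z_S$. Wherever a pinned variable is an argument of a structural equation, replace it by its pinned value. By induction along a topological order, $\mathbf X_S=z_S$ holds if and only if the modified equation of every pinned node returns its pinned value. The modified equations of a block $\beta=(C,y)$ are driven only by $y$ and the noises of $C$. Therefore

$$P(\mathbf X_S=z_S)=\prod_{\beta\in\mathcal B(z)}\theta_\beta,$$

where $\theta_\beta$ depends only on $\beta$. If all patterns have positive probability, taking logarithms gives $f_P\in L(G)$. This proves part 1.

Taking $t_\beta$ to be half the number of pinned nodes in $C$ shows that $z_S\mapsto|S|$ lies in $L(G)$. So $P^\varepsilon\in L(G)$ if and only if $P\in L(G)$, which proves the "if" in part 2.

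**Step 2: Another spanning set.** Call a block $\beta=(C,y)$ *active* in a pattern $z$ if the pinning of $z$, restricted to $C\cup\mathrm{pa}(C)$, equals $y$. Let $\chi_\beta(z)$ be the indicator of this. Order the blocks by $(C,y)\le(C',y')$ if $C\subseteq C'$ and $y$ is the restriction of $y'$.

Every unpinned node of a block has a directed path within the block to a pinned node. So if $\beta$ is active in $z$, then $C$ is a connected subset of the cut graph of $z$, and $\beta\le\beta'$ for exactly one $\beta'\in\mathcal B(z)$. Conversely, every block below a member of $\mathcal B(z)$ is active. Hence

$$\sum_\beta\alpha_\beta\chi_\beta(z)=\sum_{\beta'\in\mathcal B(z)}\ \sum_{\beta\le\beta'}\alpha_\beta .$$

The map $\alpha\mapsto(\sum_{\beta\le\beta'}\alpha_\beta)_{\beta'}$ is unitriangular. Thus $L(G)=\operatorname{span}\{\chi_\beta\}$.

**Step 3: A family of models.** Let $f_P=\sum_\beta\alpha_\beta\chi_\beta$. Choose $N$ so large that $\gamma^*_\beta=e^{\alpha_\beta/N}-1$ lies in $(-1,1)$ for every $\beta$. We define a model with parameters $\delta>0$ and $\gamma$ near $\gamma^*$.

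Take $N$ copies of every block. For a copy $g$ of $\beta=(C,y)$, attach a sign $\xi_{g,e}\in\{\pm1\}$ to every edge $e$ within $C$ whose tail is unpinned in $y$. These edges connect $C$. Put $c_{g,v}=\gamma_\beta$ at one pinned node $v$ of $C$, and $c_{g,v}=1$ at its other nodes.

The *marked* values are $1,\dots,m$ for $Z_i$ and $0$ for $D_i$. Nodes of $\mathbf U$ have none. An *unmarked* value of a node is a list of the signs on its outgoing edges, over all copies. We code these as numbers in $(0,1)$ for $Z_i$. A node $D_i$ has no children, so it has a single unmarked value, which we code as 1.

For $v\in C$, define a function $\tau_{g,v}$ of the parents of $v$ as follows. If every parent pinned in $y$ has its $y$-value and every other parent is unmarked, then $\tau_{g,v}=\prod_{e\text{ into }v}\xi_{g,e}$. Otherwise $\tau_{g,v}=0$.

Given its parents, node $v$ takes the marked value $u$ with probability

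$$\delta\prod_{g:\ v\in C,\ y\text{ pins }v\text{ to }u}(1+c_{g,v}\tau_{g,v}).$$

With the remaining probability it is unmarked. It then draws its signs independently for each copy $g$ in which it is an unpinned member, with probabilities

$$2^{-d}\Big(1+\tau_{g,v}\prod_{e\text{ out of }v}\xi_{g,e}\Big),$$

where $d\ge1$ is the number of its outgoing signs in $g$. For small $\delta$ these are valid conditional distributions. Finally, reset $D_i$ to 1 whenever $Z_i$ is unmarked. This ensures (S3) and does not change the probability $\mu_{\delta,\gamma}(z)$ of any pattern.

**Step 4: The limit $\delta\to0$.** Each pinned node contributes a factor $\delta$, so $\delta^{-2|S|}\mu_{\delta,\gamma}(z_S)$ is a polynomial in $(\delta,\gamma)$. At $\delta=0$, every node not pinned by $z$ is unmarked, and the sum over signs factorizes over the copies.

For a copy $g$ of $\beta=(C,y)$, let $C^*$ be the set of $v\in C$ such that the pinning of $z$ agrees with $y$ on $v$ and all its parents. Nodes outside $C^*$ contribute either no factor or uniform signs. The factor of $g$ is therefore

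$$\mathbb E_{\xi\text{ uniform}}\prod_{v\in C^*}\Big(1+c_{g,v}\prod_{e\ni v}\xi_{g,e}\Big).$$

Expand the product over subsets $T\subseteq C^*$. A term has nonzero mean only if no signed edge has exactly one end in $T$. Since $C$ is connected, this forces $T=\varnothing$ or $T=C$. So the factor equals $1+\gamma_\beta\chi_\beta(z)$.

It follows that $\Phi(\delta,\gamma)(z_S)=\log\big(\delta^{-2|S|}\mu_{\delta,\gamma}(z_S)\big)$ is smooth near $(0,\gamma^*)$, with

$$\Phi(0,\gamma)=\sum_\beta N\log(1+\gamma_\beta)\,\chi_\beta,\qquad\Phi(0,\gamma^*)=f_P .$$

**Step 5: Exact realization.** Let $\rho$ be a linear projection onto $L(G)$. By Step 2, the derivative of $\rho\Phi$ in $\gamma$ at $(0,\gamma^*)$ is onto $L(G)$. By the implicit function theorem, for all $(\delta,f')$ near $(0,f_P)$ in $\mathbb R\times L(G)$, some $\gamma$ near $\gamma^*$ solves $\rho\Phi(\delta,\gamma)=f'$.

For $\delta>0$, Step 1 gives $\Phi(\delta,\gamma)\in L(G)$, so $\Phi(\delta,\gamma)=f'$. The model then generates the thinning of $f'$ with $\varepsilon=\delta^2$. This proves part 2.

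Thinning is a translation of $L(G)$, so uniformity gives a nonempty interior. If a polynomial $h$ vanishes on $\mathcal M(G)$ and $P\in L(G)$ is positive, then the polynomial $\varepsilon\mapsto h(P^\varepsilon)$ vanishes on an interval, and hence at $\varepsilon=1$. This proves part 3.

For Corollary 1, apply part 2 to both graphs if $L(G)\subseteq L(G')$. Otherwise, part 1 places the intersection in $L(G)\cap L(G')\subsetneq L(G)$. ∎

### A.2 Proof of Theorem 2 and Corollary 2

**Lemma 1.** Let $P\in\mathcal T(G)$ and $\mathbf Z_I\perp_d\mathbf Z_J\mid\mathbf Z_S$. Then

$$f_P(z_{I\cup J\cup S})+f_P(z_S)=f_P(z_{I\cup S})+f_P(z_{J\cup S}),$$

and $\mathbf X_I\perp\!\!\!\perp\mathbf X_J\mid\mathbf X_S=z_S$ for all $z_S\in[m]^S$.

*Proof.* By decomposition and weak union, each $i\in I$ and $j\in J$ are d-separated by $S$ together with the members of $I$ below $i$ and the members of $J$ below $j$. Summing the corresponding equations (2) telescopes to the identity. The same holds for all subsets of $I$ and $J$, and inclusion–exclusion gives the independence. ∎

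*Proof of Theorem 2.* Under (S4),

$$P(\mathbf X_S=z_S)=P(\mathbf Z_S=z_S)\prod_{i\in S}P(D_i=0\mid Z_i=z_i). \tag{3}$$

So $Z_i\perp\!\!\!\perp Z_j\mid\mathbf Z_S$ implies (2), which is the soundness result of Dai et al. If $P\in L(G)$ is positive, then $P^\varepsilon\in\mathcal M(G)\subseteq\mathcal T(G)$ for small $\varepsilon$, and hence $P\in\mathcal T(G)$.

Conversely, let $P\in\mathcal T(G)$, and number the genes so that ancestors come first. Fix $z_S$ and $k\in S$, and put $S_k=S\cap[k]$. Let $C_k$ be the component of $Z_k$ in the cut graph of $z_{S_k}$, and let

$$B_k=\{j\in S_k\setminus\{k\}:Z_j\in C_k\cup\mathrm{pa}(C_k)\}.$$

Let $H$ consist of $Z_k$ and the unpinned nodes of $C_k$. Among the ancestors of $\mathbf Z_{S_k}$, the node $Z_k$ has no child, and every child of another node of $H$ lies in $C_k$. So every moral neighbor of $H$ lies in $C_k\cup\mathrm{pa}(C_k)=H\cup\mathbf Z_{B_k}$. Thus $\mathbf Z_{B_k}$ d-separates $Z_k$ from the rest of $\mathbf Z_{S_k}$. By Lemma 1,

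$$f_P(z_S)=\sum_{k\in S}\big[f_P(z_{S_k})-f_P(z_{S_k\setminus\{k\}})\big]=\sum_{k\in S}\big[f_P(z_{B_k\cup\{k\}})-f_P(z_{B_k})\big]. \tag{4}$$

Let $(C,y)$ be the block of $z_S$ containing $Z_k$. The cut graph of $z_{S_k}$ is an induced subgraph of that of $z_S$. A node of $C$ belongs to it exactly when it is an ancestor of a pinned $Z_j\in C$ with $j\le k$. To see this, stop a directed path at its first pinned node.

So $C_k$, $B_k$ and the $k$-th term on the right of (4) are determined by $k$ and $(C,y)$. Grouping the terms by block gives $f_P\in L(G)$. ∎

*Proof of Corollary 2.* For part 1, the law $P_0^{1/2}$ is positive and satisfies the equations (2) required by $G$. Apply Theorem 2.

For part 2, the space $L(G)$ and the solution space of those equations have the same nonempty intersection with the open set of positive laws. Hence they are equal, and the d-separations determine $L(G)$.

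By Meek (1995), almost every Bayesian network on a given DAG with $m$-valued variables is faithful. Take such a network on $\mathbf Z\cup\mathbf U$ with full support on the values $[m]$, and thin $\mathbf Z$ by $1/2$. The result lies in $\mathcal M(G)$ and violates some equation (2) for every d-connected triple $(i,j,S)$. So $L(G)$ determines the d-separations, and almost every point of $L(G)$ has all these violations. By (3), $\mathbf Z$ is faithful in any realization of such a point. Corollary 1 supplies the shared open set. ∎

### A.3 Proof of Theorem 3: A Forbidden Fork Gives an Inequality

Take an instrumental fork if one exists, and otherwise a Bell fork. In the second case, neither end is an ancestor of the other. Let $a,b$ be its ends, $W$ its interior, and $i$ and $j$ its instruments at $a$ and $b$, where $j$ is used only in the Bell case.

Put $\sigma(1)=1$, $\sigma(2)=-1$, and $\sigma=0$ elsewhere. Put $\kappa(2,2)=-1$, and $\kappa=1$ elsewhere. Define

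$$h(x)=\begin{cases}\sigma(x_i)\sigma(x_b)&\text{(instrumental)},\\ \kappa(x_i,x_j)\,\sigma(x_a)\sigma(x_b)&\text{(Bell)},\end{cases}\qquad P(x)=\Big[1+\tfrac34\,h(x)\,\mathbb 1(x_W=0)\Big]\prod_v\pi_v(x_v).$$

Let $E$ be the set of genes appearing in $h$. The $\pi_v$ are positive distributions, with $\pi_v(1)=\pi_v(2)$ for $v\in E$. Then $P$ is a positive law.

**$P$ passes the tests.** The independence of $X_k$ and $X_l$ given $\mathbf X_S=z_S$ can fail only if all of the following hold:

- $k,l\in E\cup W$;
- $S\cap W=\varnothing$;
- both genes carrying a factor $\sigma$ lie in $S\cup\{k,l\}$.

We check that $k$ and $l$ are then d-connected given $S$. In the Bell case, the subpath of $i\to a\leftarrow\cdots\to b\leftarrow j$ between them is open.

In the instrumental case, two nodes of $W\cup\{b\}$ are joined by an open subpath of the fork. So let $k=i$. If $a$ is an ancestor of a member of $S$, the path $i\to a\leftarrow\cdots l$ along the fork is open. Otherwise $b\notin S$, so $l=b$, and the directed path $i\to a\to\cdots\to b$ is open. Hence $P\in\mathcal T(G)$.

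**Some such $P$ is not realizable.** Take a sequence with $\pi_v(1)\to\frac12$ on $E$, $\pi_v(0)\to1$ on $W$, and $\pi_v(1)\to1$ on all other genes. Suppose that every term is realized by a model. In each model, intervene to set $Z_v=1$ for all $v\notin E\cup W$. This changes nothing on an event of probability tending to one. The new model is a model on the subgraph induced by $E\cup W$.

In the instrumental case, $i$ is isolated in that subgraph, so $X_i$ and $X_b$ are independent. But under $P$, the covariance of $\sigma(X_i)$ and $\sigma(X_b)$ tends to $\frac34$.

In the Bell case, let $\Lambda$ collect $\mathbf Z_W$ and the noises of $Z_a,D_a,Z_b,D_b$. In the subgraph, $\Lambda$ is independent of $(X_i,X_j)$. Moreover, $X_a$ is a function of $(Z_i,\Lambda)$, and $X_b$ is a function of $(Z_j,\Lambda)$. Any numbers in $[-1,1]$ satisfy $A_1B_1+A_1B_2+A_2B_1-A_2B_2\le2$, which gives the inequality of Clauser et al. (1969):

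$$\sum_{u,u'\in\{1,2\}}\kappa(u,u')\,\mathbb E[\sigma(X_a)\sigma(X_b)\mid X_i=u,X_j=u']\le2 .$$

Under $P$, the left side tends to 3. Both cases are contradictions. ∎

### A.4 Proof of Theorem 3: Realization Without Forbidden Forks

Assume that $G$ has neither kind of fork, and number the genes topologically. Fix $W\subseteq[p]$ and call its members *hidden*. Later, $W$ will be the set of genes that read zero. We use the following notation.

- $A(v)$ is the set of proper ancestors of $v$ with a directed path to $v$ whose nodes other than $v$ are all hidden.
- $\Pi(v)=\mathrm{pa}(A(v)\cup\{v\})$. Note that $A(v)=\Pi(v)\cap W$.
- $a\leftrightarrow b$ means that $A(a)\cap A(b)\ne\varnothing$.
- A gene is *linked* if it has a hidden parent. A *root* is a hidden gene that is not linked.
- $K(v)$ is the smallest set that contains $\Pi(v)$ and contains every linked gene whose parents it contains.

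Informally, $v$ is told the values on $\Pi(v)$ and can simulate the rest of $K(v)$. The definitions give three facts.

- **(K1)** The parents of a hidden member of $K(v)$ lie in $K(v)$.
- **(K2)** $K(a)\subseteq K(v)$ if and only if $\mathrm{pa}(a)\subseteq K(v)$. This follows from (K1) and minimality.
- **(K3)** Every root in $K(v)$ lies in $A(v)$. Consequently, if $c$ has a hidden parent in $K(v)$, then $c\leftrightarrow v$: follow hidden parents up to a root and use (K1).

Call $i$ *remote from* $b$ if $i\notin\Pi(b)$ and $i\not\leftrightarrow b$.

**Lemma 2.** Let $a\leftrightarrow b$ with $a\ne b$.

1. If $a$ is an ancestor of $b$, then no parent of $a$ is remote from $b$.
2. If neither is an ancestor of the other, then they do not both have a parent remote from the other.

*Proof.* In both cases, $b$ is not an ancestor of $a$. Let $i\in\mathrm{pa}(a)$ be remote from $b$. Then $a\notin A(b)$, since otherwise $i\in\Pi(b)$. Let $t$ be the last gene of $A(a)\cap A(b)$. Paths with hidden interior from $t$ to $a$ and to $b$ then meet only at $t$, so they form a fork.

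The gene $i$ is neither $b$ nor a child of $a$ or $b$. Since $i\notin\Pi(b)$, it is neither a node nor a parent of a node on the branch from $t$ to $b$. Since $i\not\leftrightarrow b$, it is not a child of an interior node. So $i$ lies off the fork, and its neighbors on the fork are children of $i$ on the branch to $a$, below $t$.

Shorten that branch to end at the neighbor $a'$ closest to $t$. Then $i$ is an instrument at $a'$. In case 1, $a'$ is an ancestor of $b$, so the fork is instrumental. In case 2, shortening the other branch in the same way gives a Bell fork. ∎

**Lemma 3.** Let $a\leftrightarrow b$.

1. If $a$ is a proper ancestor of $b$, then $K(a)\subseteq K(b)$.
2. In all cases, one of $K(a)$ and $K(b)$ contains the other.

*Proof.* For part 1, induct on $a$. By Lemma 2, each $i\in\mathrm{pa}(a)$ has $i\in\Pi(b)$ or $i\leftrightarrow b$. In the second case, $i$ is linked and $\mathrm{pa}(i)\subseteq K(b)$ by induction. Either way $i\in K(b)$, and (K2) applies.

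For part 2, induct on $a+b$. By part 1, we may assume that neither gene is an ancestor of the other. If the claim fails, (K2) gives $i\in\mathrm{pa}(a)\setminus K(b)$ and $j\in\mathrm{pa}(b)\setminus K(a)$. By Lemma 2 and symmetry, we may assume $i\leftrightarrow b$.

Since $i$ is linked and lies outside $K(b)$, we have $K(i)\not\subseteq K(b)$. So $K(b)\subseteq K(i)$ by induction. The first gene of $A(a)\cap A(b)$ is a root in $K(b)$, so it lies in $A(i)$ by (K3). Hence $i\leftrightarrow a$, and part 1 gives $j\in K(b)\subseteq K(i)\subseteq K(a)$, a contradiction. ∎

Write $a\lhd b$ if $a$ is linked and either $K(a)\subsetneq K(b)$, or $K(a)=K(b)$ and $a<b$. Call the first case *strict*. The relation $\lhd$ is transitive and irreflexive.

**Lemma 4.** Some total order $\prec$ extends both $\lhd$ and proper ancestry.

*Proof.* Suppose that the union of the two relations has a cycle, and take a shortest one. All steps other than strict ones increase the index, so the cycle has a strict step $a\lhd b$. Let $d$ precede $a$ on the cycle. We show that there is a step from $d$ to $b$, which contradicts minimality, or irreflexivity if $d=b$. This is clear if $d\lhd a$, so let $d$ be an ancestor of $a$.

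Let $Y$ consist of the proper ancestors of $b$ and the genes $c$ with $c\lhd b$ strictly. Since $a\in Y$, it suffices to show that $Y$ is closed under taking parents. Let $c\lhd b$ strictly, and let $e\in\mathrm{pa}(c)\subseteq K(b)$. If $e\in\Pi(b)$, then $e\in Y$. Otherwise $e$ is linked and $K(e)\subseteq K(b)$. If equality held, (K3) would give $c\leftrightarrow e$, and Lemma 3 would give $K(e)\subseteq K(c)\subsetneq K(b)$. So the inclusion is strict, and $e\in Y$. ∎

Define $Q(v)=\{a\in K(v):a\prec v\}$.

**Lemma 5.**

1. $Q(v)=\Pi(v)\cup\{a:a\lhd v\}$. In particular, $Q(v)$ does not depend on the choice of $\prec$.
2. $Q(v)\setminus W$ d-separates $\{v\}\cup(Q(v)\cap W)$ from all remaining genes that precede $v$ in $\prec$.
3. If $W'$ agrees with $W$ on $Q(v)$, then $W'$ gives the same sets $Q(v)$ and $A(v)$.

*Proof.* Part 1. If $a\prec v$ and $a\leftrightarrow v$, then Lemma 3 gives $a\lhd v$ or $v\lhd a$, and the latter is excluded. By (K3), this applies to every $a\in Q(v)\setminus\Pi(v)$. The reverse inclusion follows from the definitions.

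Part 2. Work in the ancestral set $\{a:a\preceq v\}$. There $v$ has no children, and its parents lie in $Q(v)$. Let $w\in Q(v)$ be hidden. Its parents lie in $Q(v)$ by (K1). A child $c\prec v$ of $w$ has $c\leftrightarrow v$ by (K3), so $c\lhd v$. Hence $c$ and its parents lie in $Q(v)$. Thus all moral neighbors of $\{v\}\cup(Q(v)\cap W)$ lie in $Q(v)\cup\{v\}$, and moralization applies.

Part 3. Use primes for objects defined from $W'$. If $\mathrm{pa}(a)\subseteq Q(v)$, then $\Pi(a)\subseteq Q(v)$ by (K1). Hence $\Pi'(a)=\Pi(a)$ and $A'(a)=A(a)$. This applies in particular to $a=v$. For $a\notin\Pi(v)$, part 1 and (K2) give

$$a\in Q(v)\iff \mathrm{pa}(a)\subseteq Q(v),\ \ a\text{ is linked},\ \text{ and }\ \big[a<v\ \text{ or }\ \mathrm{pa}(v)\not\subseteq K(a)\big],$$

and likewise with primes.

We prove that $a\in Q(v)\iff a\in Q'(v)$ by induction on $a$. The first condition on the right is the same for $W$ and $W'$ by induction. Suppose it holds. Then the second is also the same.

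For the third condition, we show by induction on $c$ that $K(a)$ and $K'(a)$ contain the same proper ancestors $c$ of $v$. We have $c\in K(a)$ if and only if $c\in\Pi(a)$, or $c$ is linked and $\mathrm{pa}(c)\subseteq K(a)$. The conditions $c\in\Pi(a)$ and $\mathrm{pa}(c)\subseteq K(a)$ are unchanged by priming. If the latter holds, the parents of $c$ lie in $K(v)$ and precede $v$, so they lie in $Q(v)$. Then whether $c$ is linked is unchanged too. ∎

**Construction of the model.** Let $P\in\mathcal T(G)$. For $x\in\{0,\dots,m\}^p$, use a subscript $x$ for objects defined from $W=\{v:x_v=0\}$. The chain rule along $\prec_x$, together with Lemma 5(2) and Lemma 1, gives

$$P(x)=\prod_vP\big(x_v\mid x_{Q_x(v)}\big). \tag{5}$$

Give each gene $r$ its own noise $\omega^r=(\omega^r_1,\dots,\omega^r_p)$ of independent uniform variables. Let $r_x(v)$ be the first gene of $A_x(v)$ if $v$ is linked, and $v$ itself otherwise. In the first case, $r_x(v)$ is a root.

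Say that $x$ *fits* $\omega$ if, for every $v$, the value $x_v$ is the quantile of $P(X_v=\cdot\mid x_{Q_x(v)})$ at level $\omega_v^{r_x(v)}$. Only finitely many thresholds occur. So we may replace each uniform variable by the interval between thresholds that contains it. Then $\omega$ takes finitely many values, each with positive probability.

For fixed $x$, the $p$ noise coordinates used are distinct. By (5),

$$\Pr(x\text{ fits }\omega)=P(x). \tag{6}$$

**Claim.** Suppose that $x$ fits $\omega$ and $x'$ fits $\omega'$. If $x=x'$ on $\Pi_x(v)$, and $\omega^r=\omega'^r$ for all $r\in A_x(v)\cup\{v\}$, then $x_v=x'_v$.

*Proof.* We show $x_a=x'_a$ for $a\in Q_x(v)\cup\{v\}$ by induction along $\prec_x$. For $a\in\Pi_x(v)$ this is assumed. Otherwise $a\lhd_x v$ or $a=v$, so $Q_x(a)\subseteq Q_x(v)$, and $x=x'$ on $Q_x(a)$ by induction. Lemma 5(3) gives $Q_{x'}(a)=Q_x(a)$ and $r_{x'}(a)=r_x(a)$. The gene $r_x(a)$ is either $v$ or a root in $K_x(v)$, and in the latter case it lies in $A_x(v)$ by (K3). So $x_a$ and $x'_a$ are the same quantile of the same distribution. ∎

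Taking $\omega=\omega'$ and inducting on $v$ shows that at most one $x$ fits each $\omega$. The probabilities in (6) sum to one, so exactly one does. Call it $\mathbf X(\omega)$. By (6), it has law $P$.

Define $Z_v$ in topological order. If $X_v\neq0$, put $Z_v=X_v$. Otherwise let $Z_v$ be a number in $(0,1)$ that encodes $(\omega^v,\mathbf Z_{\mathrm{pa}(v)})$. Then $\mathbf Z_{\mathrm{pa}(v)}$ determines the set $A(v)$, the values of $\mathbf X$ on $\Pi(v)$, and the noises $\omega^r$ for $r\in A(v)$. By the Claim, $Z_v$ is a function of $\mathbf Z_{\mathrm{pa}(v)}$ and $\omega^v$.

With $D_v=\mathbb 1(Z_v<1)$, this is a causal dropout model on $G$ whose observed law is $P$. Hence $\mathcal T(G)\subseteq\mathcal M(G)$. ∎

## B Discussions

### B.1 Relation to Hidden-Variable and Missing-Data Models

The factorization in Step 1 of Appendix A.1 and the telescoping in (4) adapt the c-component arguments of Tian & Pearl (2002). The coordinates $e^{f_P}$ are Möbius parameters in the sense of Drton & Richardson (2008). The signs in Step 3 are a variant of the parity constructions used in completeness proofs (Shpitser & Pearl, 2006; Evans, 2018).

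The closest result to Theorem 1 is that of Evans (2018), who finds all equality constraints when a fixed set of variables is hidden. Here every gene is hidden in some cells, and under self-masking the answer is different: only the CIs remain. Nabi & Bhattacharya (2023) leave open whether equality constraints induced by latent variables stay testable under missingness. Theorem 2 gives a negative answer when every variable masks itself and may have undetectable values.

### B.2 Relation to Inequalities and the Detection Loophole

In Bell experiments, imperfect detectors allow classical models to reproduce nonlocal correlations (Pearle, 1970; Massar & Pironio, 2003). Corollary 2(1) is an analogue for every causal graph with hidden variables, with losses at every observed node.

The question of which hidden-variable graphs impose inequalities was studied by Henson et al. (2014) and Khanna et al. (2023). Evans (2023) shows that there are none exactly when the marginal model equals a DAG model. Sachs et al. (2026, §4.3) give instrumental and Bell structures as sufficient conditions for inequalities.

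Appendix A.3 transfers such arguments to dropouts. It uses the nearly constant variables of Evans (2012) and the correlations of Popescu & Rohrlich (1994). The device of passing noise through a hidden parent appears in Evans (2016, 2023), for a fixed set of hidden variables. The main new step in Theorem 3 is the converse in Appendix A.4, where the hidden set and the sampling order vary from cell to cell, and where the two forks are shown to be the only obstructions.
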